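# Sharp Limits on Indefinite Control Weights in Discrete-Time Backward Stochastic Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Meng and Tang (2026) study a discrete-time backward stochastic linear quadratic problem whose cost depends on the state only through its initial value and its one-step conditional means. They assume positive definite control weights. We determine exactly how far this assumption can be relaxed.

For deterministic coefficients and scalar noise, a sequence of control weights occurs in some convex problem with state dimension $n$ if and only if two conditions hold. The weights must have at most $n$ negative eigenvalues over the whole horizon, and none after the first step at which the noise fails to be conditionally two-valued. This follows from a sharp lower bound on the Morse index of the cost, which we prove for noise of any dimension. In particular, the same coefficients can give a uniformly convex problem under Rademacher noise and the value $-\infty$ under Gaussian noise.

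For bounded random coefficients, we prove a sharp bound on the expected number of negative eigenvalues in terms of the largest conditional atoms of the noise. For finitely valued noise, we characterize the possible weights completely.

## 1. Introduction

In forward stochastic linear quadratic (LQ) control, the control weight may be negative definite at all times, because a control that enters the noise term is penalized through the variance it creates (Chen, Li and Zhou, 1998). In discrete time, the solvability of such problems is decided by a Riccati equation that involves only two moments of the noise (Ait Rami, Chen and Zhou, 2002).

Backward problems behave differently. In continuous time, Lim and Zhou (2001) solved the definite case, and Sun, Wu and Xiong (2023) solved the uniformly convex indefinite case. There, uniform convexity forces the control weight to be uniformly positive, as the forward reformulation of Sun, Wu and Xiong shows.

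Hu, Meng and Tang (2026), cited below as HMT, consider a discrete-time backward problem driven by an arbitrary scalar martingale difference sequence with unit conditional variance. They show that convexity is necessary for solvability and that uniform convexity is sufficient. Their construction of the optimal control then assumes

$$G_0\ge0,\qquad R_k>0,\qquad Q_k-S_k^\top R_k^{-1}S_k\ge0. \tag{1}$$

This paper asks which control weights $R_k$ any extension of their theory could allow. It relates to earlier work as follows.

1. In contrast to HMT, no sign condition is placed on any weight.
2. In contrast to the continuous-time backward problem, negative control weights are possible. Their number obeys an exact bound.
3. Backward difference equations are known to need an orthogonal martingale term unless the noise has the representation property (Cohen and Elliott, 2010; Ji and Liu, 2022; Fukasawa, Sato and Sekine, 2023). We determine the effect of that term on convexity.

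Let the noise $\omega_k$ have dimension $d$, so that HMT is the case $d=1$. Let $r_k$ be the number of negative eigenvalues of $R_k$. Let $\tau$ be the first $k$ for which the support of $(\omega_0,\dots,\omega_{k-1})$ has more than $(d+1)^k$ points. Our results are the following.

1. For deterministic coefficients, given control weights occur in some convex problem with state dimension $n$ exactly when
$$\sum_{k=0}^{N-1}d^{k}r_k\le n\qquad\text{and}\qquad r_k=0\ \text{ for all }k\ge\tau. \tag{2}$$
When (2) fails, we find the least possible Morse index (Theorems 1 and 2).
2. For deterministic coefficients, convexity depends on the noise only through $\tau$. If the coefficients are also constant and $d=1$, changing the noise changes the largest convex horizon by at most $n-1$, and this is sharp (Theorems 3 and 4).
3. For deterministic coefficients satisfying a generic invertibility condition, a symmetric Riccati equation gives the Morse index and, in the uniformly convex case, the optimal control (Theorem 5). It contains a term missing from the equation in HMT.
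4. For bounded random coefficients, convexity implies the sharp bound
$$\mathbb E\sum_{k=0}^{N-1}r_k\le n\Big(1+\sum_{k=0}^{N-2}\mathbb E\,p_k\Big), \tag{3}$$
where $p_k$ is the mass of the largest conditional atom of $\omega_k$. For finitely valued noise we give a necessary and sufficient condition on the weights (Theorems 6 and 7).

Several tools are classical. Lemma 1 is a chaos expansion, arranged like the Wold decomposition for isometries with orthogonal ranges (Popescu, 1989). Convexification by a large penalty is the Finsler–Debreu argument (Debreu, 1952). Counting inertia along a Riccati recursion follows Haynsworth (1968) and Hassibi, Sayed and Kailath (1999). The recursion in Theorem 7 is a variant of the one for parking on trees (Goldschmidt and Przykucki, 2019).

Section 2 states the problem. Section 3 represents the cost and proves the bounds for deterministic coefficients. Section 4 treats the Riccati equation, and Section 5 treats random coefficients. Section 6 gives examples, and Section 7 concludes.

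**Notation.** For a bounded self-adjoint operator $M$, the Morse index $\operatorname{ind}M$ is the supremum of the dimensions of the subspaces on which its form is negative definite. For a symmetric matrix $M$, $\operatorname{Neg}M$ is the span of the eigenvectors with negative eigenvalues. We write $M^{\oplus j}$ for the orthogonal sum of $j$ copies of $M$, and $\cong$ for unitary equivalence. We set $a^+=\max(a,0)$ and $0\cdot\infty=0$.

The noise is a sequence of square-integrable vectors $\omega_k=(\omega_k^1,\dots,\omega_k^d)$, $k\ge0$, with $d\ge1$. Put $\mathcal F_k=\sigma(\omega_0,\dots,\omega_k)$, let $\mathcal F_{-1}$ be trivial, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We assume only that
$$\mathbb E_{k-1}\omega_k=0,\qquad \mathbb E_{k-1}[\omega_k\omega_k^\top]=I_d .$$
We also put $\omega_k^0=1$.

## 2. Problem Statement

For $0\le k<N$, the state $y_k\in\mathbb R^n$ satisfies

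$$y_k=A_k\bar y_k+B_ku_k+\sum_{i=1}^dC_k^iz_k^i+q_k,\qquad y_N=\xi, \tag{4}$$

where $\bar y_k=\mathbb E_{k-1}y_{k+1}$ and $z_k^i=\mathbb E_{k-1}[y_{k+1}\omega_k^i]$. The control space $\mathcal U$ consists of the square-integrable $u=(u_0,\dots,u_{N-1})$ such that $u_k\in\mathbb R^m$ is $\mathcal F_{k-1}$-measurable. Its inner product is $[[u,v]]=\mathbb E\sum_k\langle u_k,v_k\rangle$. The cost is

$$\mathcal J(u)=\frac12\mathbb E\Big\{\langle G_0y_0,y_0\rangle+\sum_{k=0}^{N-1}\big[\ell_k(\bar y_k,u_k)+2\langle\eta_k,\bar y_k\rangle+2\langle\rho_k,u_k\rangle\big]\Big\},$$

where $\ell_k(y,u)=\langle Q_ky,y\rangle+2\langle S_ky,u\rangle+\langle R_ku,u\rangle$.

**Problem.** Minimize $\mathcal J$ over $\mathcal U$.

**Assumption 1.** The matrices $A_k,B_k,C_k^i,Q_k,S_k,R_k$ are bounded and $\mathcal F_{k-1}$-measurable, and $G_0$ is deterministic. The matrices $G_0,Q_k,R_k$ are symmetric. The vectors $q_k,\eta_k,\rho_k$ belong to $L^2(\mathcal F_{k-1})$, and $\xi\in L^2(\mathcal F_{N-1})$.

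**Assumption 2.** All the matrices in Assumption 1 are deterministic.

Assumption 1 holds throughout. The $L^2$ norms of $\bar y_k$ and $z_k^i$ are at most that of $y_{k+1}$. Hence the recursion (4) defines $y$ as a bounded linear function of $(\xi,u,q)$, and
$$\mathcal J(u)=\tfrac12[[\mathcal Au,u]]+[[\mathbf b,u]]+\mathcal J(0)$$
for some $\mathbf b\in\mathcal U$. The bounded self-adjoint operator $\mathcal A$ is given by

$$[[\mathcal Au,u]]=\langle G_0y_0,y_0\rangle+\mathbb E\sum_k\ell_k(\bar y_k,u_k), \tag{5}$$

where $y$ is the *homogeneous state*, the solution of (4) with $\xi=0$ and $q=0$.

The problem is *convex* if $\mathcal A\ge0$, and *uniformly convex* if $\mathcal A\ge\varepsilon I$ for some $\varepsilon>0$. A uniformly convex problem has the unique optimal control $-\mathcal A^{-1}\mathbf b$. A nonconvex problem has value $-\infty$ for every $(\xi,q,\eta,\rho)$. Thus a necessary condition for convexity limits every possible solvability theorem for this model.

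## 3. Representation of the Cost Functional and Convexity

In this section all states are homogeneous. Let $\mathscr H_k=L^2(\mathcal F_{k-1};\mathbb R)$. The maps $f\mapsto f\omega_k^i$, $0\le i\le d$, are isometries from $\mathscr H_k$ into $\mathscr H_{k+1}$ with orthogonal ranges. Put $\mathscr W_0=\mathscr H_0=\mathbb R$, and define $\mathscr W_{k+1}$ by

$$\mathscr H_{k+1}=\mathscr W_{k+1}\oplus\mathscr H_k\oplus\omega_k^1\mathscr H_k\oplus\dots\oplus\omega_k^d\mathscr H_k. \tag{6}$$

Let $h_k=\dim\mathscr H_k$ and $w_k=\dim\mathscr W_k$. The dimension $h_k$ is the number of points, finite or $\infty$, in the support of $(\omega_0,\dots,\omega_{k-1})$. Therefore
$$\tau=\inf\{k\ge1:w_k>0\}.$$
Gaussian noise has $\tau=1$. Independent Rademacher noise has $\tau=\infty$, as does independent noise with $d+1$ values in $\mathbb R^d$.

We next define matrices that do not depend on the noise. Let $\mathbb U_s$ be the Euclidean space of families $v=(v_\alpha)$ in $\mathbb R^m$, indexed by the words $\alpha$ in the letters $0,\dots,d$ of length $|\alpha|<N-s$. Thus $\mathbb U_s=\{0\}$ for $s\ge N$. Given $v\in\mathbb U_s$, put $Y_\alpha=0$ for $|\alpha|=N-s$, and for shorter words put

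$$Y_\alpha=A_kY_{\alpha0}+B_kv_\alpha+\sum_{i=1}^dC_k^iY_{\alpha i},\qquad k=s+|\alpha|. \tag{7}$$

Define $L_s$ and the symmetric matrices $M_s$ and $M^G$ by
$$L_sv=Y_\emptyset,\qquad\langle M_sv,v\rangle=\sum_\alpha\ell_{s+|\alpha|}(Y_{\alpha0},v_\alpha),\qquad M^G=M_0+L_0^\top G_0L_0 .$$

Split $v$ according to the first letter, as $(v_\emptyset,v^0,\dots,v^d)$ with $v^i=(v_{i\alpha})_\alpha\in\mathbb U_{s+1}$. Let $D_s$ be the matrix of the form
$$(v_\emptyset,v^0)\mapsto\ell_s(L_{s+1}v^0,v_\emptyset)+\langle M_{s+1}v^0,v^0\rangle .$$

**Lemma 1.** *Under Assumption 2,*

$$\mathcal A\cong M^G\oplus\bigoplus_{s=1}^{N-1}M_s^{\oplus w_s},\qquad M_s\cong D_s\oplus M_{s+1}^{\oplus d}. \tag{8}$$

**Proof.** Choose an orthonormal basis of each $\mathscr W_s$. For a basis element $f\in\mathscr W_s$ and a word $\alpha$ of length $k-s$, put
$$f_\alpha=f\,\omega_s^{\alpha_1}\cdots\omega_{k-1}^{\alpha_{k-s}}.$$
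By (6), these functions, with $s\le k$, form an orthonormal basis of $\mathscr H_k$. For $0\le i,j\le d$,

$$\mathbb E_{k-1}[f_{\alpha j}\omega_k^i]=\delta_{ij}f_\alpha,\qquad\mathbb E_{k-1}[g\omega_k^i]=0\quad(g\in\mathscr W_{k+1}). \tag{9}$$

Expand $u_k=\sum f_\alpha v^f_\alpha$. By (9) and backward induction, $y_k=\sum f_\alpha Y^f_\alpha$ and $\bar y_k=\sum f_\alpha Y^f_{\alpha0}$, where $Y^f$ is obtained from $v^f$ by (7). Only $f\in\mathscr W_0$ contributes to $y_0$. Parseval's identity in (5) gives the first formula.

For the second, split the sum defining $M_s$ by the first letter. The empty word and the words beginning with $0$ give $D_s$. The words beginning with $i\ge1$ give $\langle M_{s+1}v^i,v^i\rangle$. $\square$

### 3.1. A Sharp Lower Bound for the Morse Index

Recall that $r_k=\operatorname{ind}R_k$, and put
$$\sigma_s=\sum_{k=s}^{N-1}d^{\,k-s}r_k .$$

**Theorem 1.** *Under Assumption 2,*

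$$\operatorname{ind}\mathcal A\ \ge\ (\sigma_0-n)^++\sum_{s=1}^{N-1}\Big[h_{s-1}(\sigma_s-n)^++w_s\sigma_s\Big]. \tag{10}$$

*For any prescribed deterministic $R_k$ and $A_k$, there are deterministic $B_k$ and $C_k^i$ such that equality holds with $S_k=0$ and $G_0=Q_k=\kappa I$ for all large $\kappa$.*

**Proof.** We use a second basis, built from the following *seeds*.

- The *visible* seeds are the constant $1$ at date $0$ and, at each date $s\ge1$, the elements of an orthonormal basis of $\mathscr H_{s-1}$.
- The *hidden* seeds at date $s\ge1$ are the elements of an orthonormal basis of $\mathscr W_s$.

Seeds of different dates are regarded as distinct. By (6), an orthonormal basis of $\mathscr H_k$ is given by the functions $f_\alpha$, where $f$ is a seed of date $s\le k$ and $\alpha\in\{1,\dots,d\}^{k-s}$.

A control therefore corresponds isometrically to a family $(v^f)$. For a seed $f$ of date $s=s(f)$, the vector $v^f$ lies in the space $\mathbb V_s$ defined by $\mathbb V_N=\{0\}$ and $\mathbb V_s=\mathbb R^m\times\mathbb V_{s+1}^d$. On $\mathbb V_s$ define recursively
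$$\mathbf R_s=R_s\oplus\mathbf R_{s+1}^{\oplus d},\qquad\Phi_s=\big[B_s,\ C_s^1\Phi_{s+1},\ \dots,\ C_s^d\Phi_{s+1}\big].$$
Then $\operatorname{ind}\mathbf R_s=\sigma_s$.

Put $\mathcal Ou=(y_0,\bar y_0,\dots,\bar y_{N-1})$, and let $\mathcal O_0$ be the same operator with every $A_k$ replaced by $0$. When all $A_k=0$, (9) shows that the state equation splits over the seeds, and that the coefficient of $f$ in $y_{s(f)}$ is $\Phi_{s(f)}v^f$. Moreover, $\bar y_{s-1}$ is the projection of $y_s$ onto the visible seeds of date $s$. Writing $R$ for multiplication by $(R_k)$, we obtain

$$[[Ru,u]]=\sum_f\langle\mathbf R_{s(f)}v^f,v^f\rangle,\qquad\|\mathcal O_0u\|^2=\sum_{f\text{ visible}}|\Phi_{s(f)}v^f|^2. \tag{11}$$

**(Lower bound)** Take $v^f\in\operatorname{Neg}\mathbf R_{s(f)}$ for every seed, and require $\Phi_{s(f)}v^f=0$ for the visible ones. Each visible seed imposes at most $n$ equations. So these controls form a space whose dimension is at least the right side of (10).

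For such a control, $\mathcal O_0u=0$. The state computed with $A_k=0$ then has $\bar y_k=0$, so it also solves (4) with the actual $A_k$. Hence $\mathcal Ou=0$, and (5) gives $[[\mathcal Au,u]]=[[Ru,u]]$. This is negative unless $u=0$.

**(Sharpness)** We choose the coefficients backward in $s$, so that $B_s$ vanishes on $(\operatorname{Neg}R_s)^\perp$ and $\operatorname{rank}\Phi_s=\min(n,\sigma_s)$. This is possible because $(v,a_1,\dots,a_d)\mapsto B_sv+\sum_iC_s^ia_i$ can be any linear map from $\operatorname{Neg}R_s\times(\operatorname{Im}\Phi_{s+1})^d$ to $\mathbb R^n$, and
$$\min\{n,\ r_s+d\min(n,\sigma_{s+1})\}=\min(n,\sigma_s).$$

The map $\Phi_s$ vanishes on $(\operatorname{Neg}\mathbf R_s)^\perp$. For large $t$, the form $\mathbf R_s+t\Phi_s^\top\Phi_s$ is positive on $(\ker\Phi_s)^\perp\subset\operatorname{Neg}\mathbf R_s$. It is therefore nonnegative on $(\ker\Phi_s)^\perp\oplus(\operatorname{Neg}\mathbf R_s)^\perp$, which has codimension $(\sigma_s-n)^+$. By (11), the index of $R+t\mathcal O_0^*\mathcal O_0$ is at most the right side of (10).

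The difference between the states with and without $A_k$ solves a recursion driven only by $A_k\bar y_k$. Hence $\|\mathcal O_0u\|\le c_0\|\mathcal Ou\|$ for a constant $c_0$. With the stated weights,
$$\mathcal A=R+\kappa\mathcal O^*\mathcal O\ \ge\ R+\kappa c_0^{-2}\mathcal O_0^*\mathcal O_0 .$$
Equality in (10) follows for large $\kappa$. $\square$

### 3.2. Necessary and Sufficient Conditions on the Control Weights

**Theorem 2.** *Fix the noise, the state dimension $n$, and deterministic symmetric matrices $R_0,\dots,R_{N-1}$.*

*(i) Some convex problem satisfying Assumption 2 has these control weights if and only if (2) holds.*

*(ii) The same statement holds for uniformly convex problems, with $r_k$ replaced by the number of nonpositive eigenvalues of $R_k$.*

**Proof.** The sequence $\sigma_s$ is nonincreasing. Also $w_s=0$ for $1\le s<\tau$, and $w_\tau>0$ if $\tau<\infty$. So the right side of (10) vanishes exactly when (2) holds, and (i) follows from Theorem 1.

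Replacing each $R_k$ by $R_k-\varepsilon I$ replaces $\mathcal A$ by $\mathcal A-\varepsilon I$. Part (ii) follows by applying (i) to these weights for small $\varepsilon>0$. $\square$

**Remark 1.** In the model of HMT, a solvable scalar problem ($n=1$) has a negative control weight at no more than one time, however long the horizon. The absence of $z_k$ from the cost is essential here. Take Rademacher noise, $A_k=C_k=S_k=0$, $B_k=I$, $G_0=Q_k=2I$ and $R_k=-I$, and add $2|z_k|^2$ to $\ell_k$. The quadratic form then equals $\|u\|^2$.

### 3.3. Dependence on the Noise

**Theorem 3.** *Under Assumption 2,*
$$\operatorname{spec}\mathcal A=\operatorname{spec}M^G\cup\operatorname{spec}M_\tau,$$
*where the last set is empty if $\tau\ge N$. Moreover:*

*(i) If the value is finite, it is attained.*

*(ii) Let $\omega$ and $\omega'$ be two $d$-dimensional noises, with times $\tau$ and $\tau'$. Every choice of deterministic coefficients on horizon $N$ that is convex for $\omega$ is convex for $\omega'$ if and only if $\tau'\ge\min(\tau,N)$.*

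**Proof.** By (8), $\operatorname{spec}M_{s+1}\subset\operatorname{spec}M_s$, and the formula for the spectrum follows. The spectrum is finite, so $\mathcal A$ has closed range. A finite value implies $\mathcal A\ge0$ and $\mathbf b\perp\ker\mathcal A$. Then $\mathcal Au=-\mathbf b$ has a solution, which proves (i).

The inclusion of spectra also gives sufficiency in (ii). If $\tau'<\min(\tau,N)$, take $m=1$, $n=d^{\tau'}$, $R_{\tau'}=-1$, and $R_k=1$ otherwise. Theorem 2 gives coefficients that are uniformly convex for $\omega$, and shows that they are not convex for $\omega'$. $\square$

For constant coefficients, the effect of the noise is confined to a window of horizons. Let $g$ be the largest integer with $1+d+\dots+d^{g}\le n$. For $d=1$ this is $g=n-1$.

**Theorem 4.** *Suppose the coefficients are deterministic and independent of $k$. If the problem is convex on horizon $N+g$ for one $d$-dimensional noise, then it is convex on horizon $N$ for every such noise. For each $n$ and $d$, the number $g$ cannot be reduced.*

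**Proof.** Write $M^{(j)}$ and $D^{(j)}$ for $M_s$ and $D_s$ when $j$ steps remain. Extending $v$ by zero to longer words does not change the solution of (7). Thus $\operatorname{ind}D^{(j)}$ is nondecreasing in $j$, and the inequality $M^G\ge0$ passes from horizon $N+g$ to horizon $N$.

On horizon $N+g$, the forms $M_0$ and $M^G$ agree on $\ker L_0$, which has codimension at most $n$. By (8),
$$\sum_{k=0}^{N+g-1}d^k\operatorname{ind}D^{(N+g-k)}=\operatorname{ind}M^{(N+g)}\le n .$$
If $\operatorname{ind}D^{(j)}\ge1$ for some $j\le N-1$, the left side is at least $1+d+\dots+d^{g+1}>n$. Hence $D^{(j)}\ge0$, and so $M^{(j)}\ge0$, for all $j\le N-1$. Lemma 1 gives convexity on horizon $N$ for every noise.

**(Sharpness)** Choose orthonormal vectors $e_\alpha\in\mathbb R^n$, indexed by the words in $1,\dots,d$ of length at most $g$. Take $m=1$ and
$$R=-1,\quad A=0,\quad S=0,\quad G_0=Q=2I,\quad B=e_\emptyset,\quad C^ie_\alpha=e_{i\alpha}\ \ (|\alpha|<g),$$
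extending $C^i$ arbitrarily. On horizon $g+1$ every $\Phi_s$ is an isometry, so (11) gives $\mathcal A=I$ when $\tau=\infty$. By Theorem 2, the problem is not convex on horizon $2$ for Gaussian noise. $\square$

## 4. Riccati Equation and Feedback Representation

Let Assumption 2 hold. When $R_k$ is invertible, put
$$\hat A_k=A_k-B_kR_k^{-1}S_k,\qquad\hat Q_k=Q_k-S_k^\top R_k^{-1}S_k,$$
$$\hat q_k=q_k-B_kR_k^{-1}\rho_k,\qquad\hat\eta_k=\eta_k-S_k^\top R_k^{-1}\rho_k .$$
With $\Sigma_N=0$ and $\Theta_k=I+\Sigma_{k+1}\hat Q_k$, consider

$$\Sigma_k=\hat A_k\Theta_k^{-1}\Sigma_{k+1}\hat A_k^\top+\sum_{i=1}^dC_k^i\Sigma_{k+1}(C_k^i)^\top+B_kR_k^{-1}B_k^\top. \tag{12}$$

Call the coefficients *regular* if all $R_k$ and $\Theta_k$ are invertible. This holds under (1), since then $\Sigma_k\ge0$ by induction. In that case (12) is a discrete counterpart of the equation of Lim and Zhou (2001), and we claim no novelty for it.

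For symmetric $\Sigma$ and $Q$, put $\chi(\Sigma,Q)=\operatorname{ind}(-Q-Q\Sigma Q)-\operatorname{ind}(-Q)$. Define
$$\iota_N=0,\qquad\iota_k=(d+1)\iota_{k+1}+r_k+\chi(\Sigma_{k+1},\hat Q_k).$$

**Theorem 5.** *Let Assumption 2 hold.*

*(i) For regular coefficients, every $\Sigma_k$ is symmetric, and*
$$\operatorname{ind}\mathcal A=\iota_0+\chi(\Sigma_0,G_0)+\sum_{s=1}^{N-1}w_s\iota_s .$$
*The problem is uniformly convex if and only if this number is zero and $I+\Sigma_0G_0$ is invertible.*

*(ii) For regular, uniformly convex problems, the optimal control is*
$$u_k^*=-R_k^{-1}(B_k^\top x_k+S_k\mu_k+\rho_k).$$
*Here $\varphi_N=\xi$, $x_0=G_0(I+\Sigma_0G_0)^{-1}\varphi_0$, and*
$$\begin{aligned}
\varphi_k&=\hat A_k\Theta_k^{-1}\big(\mathbb E_{k-1}\varphi_{k+1}-\Sigma_{k+1}\hat\eta_k\big)+\sum_{i=1}^dC_k^i\mathbb E_{k-1}[\varphi_{k+1}\omega_k^i]+\hat q_k,\\
\mu_k&=\Theta_k^{-1}\big(\mathbb E_{k-1}\varphi_{k+1}-\Sigma_{k+1}(\hat A_k^\top x_k+\hat\eta_k)\big),\\
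x_{k+1}&=\hat A_k^\top x_k+\hat Q_k\mu_k+\hat\eta_k+\sum_{i=1}^d(C_k^i)^\top x_k\,\omega_k^i .
\end{aligned}$$

*(iii) Any coefficients become regular when each $R_k$ is replaced by $R_k-\varepsilon I$, for all but finitely many $\varepsilon$. If the original problem is uniformly convex, the resulting controls in (ii) converge in $\mathcal U$ to its optimal control as $\varepsilon\to0$.*

**Proof.** (i) Let $M$ be symmetric and invertible, let $Q$ be symmetric, and put $\Sigma=LM^{-1}L^\top$. Then

$$\begin{aligned}
\det(M+L^\top QL)&=\det M\,\det(I+\Sigma Q),\\
L(M+L^\top QL)^{-1}L^\top&=(I+\Sigma Q)^{-1}\Sigma\quad\text{when the inverses exist},\\
\operatorname{ind}(M+L^\top QL)&=\operatorname{ind}M+\chi(\Sigma,Q).
\end{aligned} \tag{13}$$

The first line is Sylvester's determinant identity. The second follows from $LM^{-1}(M+L^\top QL)=(I+\Sigma Q)L$. For the third, consider the form
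$$\langle Mv,v\rangle+2\langle QLv,a\rangle-\langle Qa,a\rangle .$$
Completing the square in $a$ makes it congruent to $(M+L^\top QL)\oplus(-Q)$. Completing the square in $v$ makes it congruent to $M\oplus(-Q-Q\Sigma Q)$.

Now use $v_\emptyset+R_k^{-1}S_kL_{k+1}v^0$ as a coordinate in place of $v_\emptyset$. This turns $M_k$ and $L_k$ into
$$R_k\oplus\big(M_{k+1}+L_{k+1}^\top\hat Q_kL_{k+1}\big)\oplus M_{k+1}^{\oplus d}$$
and
$$\big[B_k,\ \hat A_kL_{k+1},\ C_k^1L_{k+1},\ \dots,\ C_k^dL_{k+1}\big].$$
A change of coordinates does not affect $L_kM_k^{-1}L_k^\top$. By (13) and backward induction, $M_k$ is invertible, $L_kM_k^{-1}L_k^\top=\Sigma_k$, and $\operatorname{ind}M_k=\iota_k$. Applying (13) to $M^G$ and using Lemma 1 proves (i).

(ii) All the processes are adapted and square-integrable. Put $y_k=\varphi_k-\Sigma_kx_k$. Then $y_N=\xi$, $x_0=G_0y_0$, and
$$\bar y_k=\mu_k,\qquad z_k^i=\mathbb E_{k-1}[\varphi_{k+1}\omega_k^i]-\Sigma_{k+1}(C_k^i)^\top x_k .$$
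Together with (12), these identities show that $y$ solves (4) with control $u^*$. Also,
$$\mathbb E_{k-1}x_{k+1}=A_k^\top x_k+Q_k\mu_k+S_k^\top u_k^*+\eta_k .$$

Let $\tilde y$ be the homogeneous state of any $\tilde u\in\mathcal U$. Then
$$\begin{aligned}
\mathbb E\langle x_{k+1},\tilde y_{k+1}\rangle-\mathbb E\langle x_k,\tilde y_k\rangle
={}&\mathbb E\langle Q_k\mu_k+S_k^\top u_k^*+\eta_k,\ \mathbb E_{k-1}\tilde y_{k+1}\rangle\\
&+\mathbb E\langle S_k\mu_k+R_ku_k^*+\rho_k,\ \tilde u_k\rangle .
\end{aligned}$$
The left sides sum to $-\langle G_0y_0,\tilde y_0\rangle$. Hence the first variation of $\mathcal J$ at $u^*$ vanishes, and $u^*$ is optimal.

(iii) The replacement changes $M_k$ into $M_k-\varepsilon I$. If $\varepsilon$ is not an eigenvalue of any $R_k$ or $M_k$, the determinant identity in (13) gives regularity by backward induction. Convergence follows from $(\mathcal A-\varepsilon I)^{-1}\to\mathcal A^{-1}$. $\square$

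**Remark 2.** The Riccati equation in Section 4.3 of HMT omits the term $C_k\Sigma_{k+1}C_k^\top$, which comes from the second term of $z_k^i$ above. Example 3 shows that this affects their value formula even under (1). We do not use that formula.

## 5. Random Coefficients

We now drop Assumption 2, so that $r_k=\operatorname{ind}R_k$ is random. Using a regular conditional distribution, define
$$p_k=\max_{x\in\mathbb R^d}\mathbb P(\omega_k=x\mid\mathcal F_{k-1}).$$
This is the best probability of guessing $\omega_k$ from the past. The right side of (3) equals $n(N+1)/2$ for scalar Rademacher noise and $n$ for Gaussian noise.

**Theorem 6.** *Under Assumption 1, every convex problem satisfies (3). For every noise and every $n$ and $N$, equality holds for some convex problem with $m=n$. If the $\omega_k$ are independent, this problem can be taken uniformly convex.*

**Proof.** **(Upper bound)** Fix a finite Borel partition $\Pi$ of $\mathbb R^d$, and put
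$$p_k^\Pi=\max_{\Gamma\in\Pi}\mathbb P(\omega_k\in\Gamma\mid\mathcal F_{k-1}).$$

*Step 1: construction.* Starting from $H_N=0$, we define bounded, $\mathcal F_{k-1}$-measurable $n\times n$ matrices $H_k\ge0$. Given $H_{k+1}$, put
$$T_{k,\Gamma}^i=\mathbb E_{k-1}\big[H_{k+1}\omega_k^i\mathbf 1_{\{\omega_k\in\Gamma\}}\big],\qquad0\le i\le d,$$
$$K_k=\Big\{c=(c_\Gamma)_{\Gamma\in\Pi}:\ c_\Gamma\in\operatorname{Im}T_{k,\Gamma}^0,\ \ \sum_\Gamma T_{k,\Gamma}^0c_\Gamma=0\Big\}.$$
On $\operatorname{Neg}R_k\times K_k$ define
$$\Psi_k(v,c)=B_kv+\sum_{i=1}^d\sum_\Gamma C_k^iT_{k,\Gamma}^ic_\Gamma .$$
Extend $\Psi_k$ by zero on the orthogonal complement of this subspace in $\mathbb R^m\times(\mathbb R^n)^\Pi$. Finally, set $H_k=\Psi_k\Psi_k^\top$ and $\nu_k=\operatorname{rank}H_k\le n$.

These matrices are bounded. They are measurable because the projections onto kernels, ranges and negative spectral subspaces are Borel functions of a matrix.

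*Step 2: $\Psi_k$ is almost surely injective on $\operatorname{Neg}R_k\times K_k$.* Let $(u_k,c_k)$ be any column of the orthogonal projection onto $\ker\Psi_k\cap(\operatorname{Neg}R_k\times K_k)$. Put $u_j=0$ for $j<k$. For $k<j<N$ define successively
$$\gamma_j=\sum_\Gamma\mathbf 1_{\{\omega_{j-1}\in\Gamma\}}c_{j-1,\Gamma},\qquad(u_j,c_j)=\Psi_j^\top\gamma_j ,$$
and define $\gamma_N$ by the same formula. This gives a bounded admissible control, with $(u_j,c_j)\in\operatorname{Neg}R_j\times K_j$ for $j\ge k$.

Put $y_j=0$ for $j\le k$ and $y_j=H_j\gamma_j$ for $j>k$. The definition of $K_j$ gives $\bar y_j=0$ for all $j$. For $j\ge k$, the right side of the homogeneous equation (4) is $\Psi_j(u_j,c_j)=y_j$. So $y$ is the homogeneous state of $u$, and
$$[[\mathcal Au,u]]=\mathbb E\sum_j\langle R_ju_j,u_j\rangle .$$

Since $u_j\in\operatorname{Neg}R_j$, convexity forces $u=0$, and therefore $y=0$. Consequently
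$$T_{k,\Gamma}^0c_{k,\Gamma}=\mathbb E_{k-1}\big[y_{k+1}\mathbf 1_{\{\omega_k\in\Gamma\}}\big]=0 .$$
The matrix $T_{k,\Gamma}^0$ is symmetric and $c_{k,\Gamma}$ lies in its range, so $c_k=0$. Every column of the projection vanishes, which proves injectivity. Thus

$$\nu_k=r_k+\dim K_k,\qquad\dim K_k\ge\Big(\sum_\Gamma\operatorname{rank}T_{k,\Gamma}^0-n\Big)^+. \tag{14}$$

*Step 3: summation.* Let $P$ be the orthogonal projection onto $\ker T_{k,\Gamma}^0$. Then $\mathbb E_{k-1}[PH_{k+1}P\,\mathbf 1_{\{\omega_k\in\Gamma\}}]=0$, so $H_{k+1}P=0$ on $\{\omega_k\in\Gamma\}$. On this event, therefore, $\nu_{k+1}\le\operatorname{rank}T_{k,\Gamma}^0$. By (14),
$$\mathbb E_{k-1}\nu_{k+1}\le p_k^\Pi\,(n+\dim K_k)\le np_k^\Pi+\nu_k-r_k .$$
Take expectations and sum over $k\le N-2$. Since $\nu_{N-1}=r_{N-1}$ and $\nu_0\le n$, we obtain (3) with $p_k^\Pi$ in place of $p_k$.

Now let $\Pi$ consist of the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$, together with the complement of $[-l,l)^d$. For any probability measure, the largest mass of a cell tends to the largest mass of an atom as $l\to\infty$. Indeed, a sequence of cells of mass at least $\delta>0$ is eventually bounded by tightness, so it accumulates at an atom of mass at least $\delta$. Dominated convergence now gives (3).

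**(Sharpness)** The atoms of a probability kernel can be enumerated measurably. So there is an $\mathcal F_{k-1}$-measurable $\hat\omega_k$ such that $\Omega_k=\{\omega_k=\hat\omega_k\}$ has conditional probability $p_k$. Take $A_k=C_k^i=S_k=0$, $G_0=Q_k=2I$, $B_0=I$, $R_0=-I$, and
$$B_{k+1}=\mathbf 1_{\Omega_k}I,\qquad R_{k+1}=\big(\mathbf 1_{\Omega_k^c}-p_k\mathbf 1_{\Omega_k}\big)I .$$
Then $r_0=n$ and $\mathbb E\,r_{k+1}=n\,\mathbb E\,p_k$, so equality holds in (3).

On $\Omega_k$, the control $u_{k+1}$ agrees with an $\mathcal F_{k-1}$-measurable vector. Hence $\mathbb E|\bar y_k|^2=\mathbb E[p_k\mathbf 1_{\Omega_k}|u_{k+1}|^2]$, and
$$[[\mathcal Au,u]]=|u_0|^2+\sum_{k=0}^{N-2}\mathbb E\big[(\mathbf 1_{\Omega_k^c}+p_k\mathbf 1_{\Omega_k})|u_{k+1}|^2\big]\ge0 .$$
For independent noise, each $p_k$ is constant, and $\Omega_k$ is null when $p_k=0$. The form is then uniformly positive. $\square$

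Suppose now that $\omega_0,\dots,\omega_{N-2}$ take finitely many values. The histories $(\omega_0,\dots,\omega_{k-1})$ of positive probability, for $0\le k<N$, form a finite rooted tree. A control weight is a symmetric matrix $R(a)$ at each node $a$. Starting from the leaves, define
$$\pi(a)=\operatorname{ind}R(a)+\Big(\sum_{b\text{ child of }a}\pi(b)-n\Big)^+ .$$

**Theorem 7.** *For finitely valued noise, given control weights occur in some convex problem with state dimension $n$ satisfying Assumption 1 if and only if $\pi(a)\le n$ at every node.*

**Proof.** **(Necessity)** In the preceding proof, choose $\Pi$ to separate the values of the noise, and regard $H$ and $\nu$ as functions on the tree. At a node $a$, the matrices $T^0_{k,\Gamma}$ are zero except for one matrix $\mathbb P(b\mid a)H(b)$ for each child $b$. By (14) and induction from the leaves, $\pi(a)\le\nu(a)\le n$.

**(Sufficiency)** We assign to each node $a$ a coordinate subspace $X(a)\subset\mathbb R^n$ of dimension $\pi(a)$. At the root the choice is arbitrary. Among the children of $a$, allocate consecutive blocks of the list $1,\dots,n,1,\dots,n$. This is possible because $\pi(b)\le n$ and $\sum_b\pi(b)\le2n$. Exactly $(\sum_b\pi(b)-n)^+$ coordinates are used twice, each by two different children.

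Let $K(a)$ be the space of families $(y(b))\in\prod_bX(b)$ with conditional mean zero. In such a family, a coordinate used once is zero. A coordinate used by $b$ and $b'$ takes the values $t/\mathbb P(b\mid a)$ and $-t/\mathbb P(b'\mid a)$ for some $t$. The corresponding row of $(z^1,\dots,z^d)$ is $t$ times the difference of the noise values leading to $b$ and $b'$, and this difference is nonzero.

Thus $\dim K(a)=\pi(a)-\operatorname{ind}R(a)$, and the map to $(z^1,\dots,z^d)$ is injective on $K(a)$. We can therefore choose $B(a)$ and $C^i(a)$ so that
$$\big(u,(y(b))\big)\mapsto B(a)u+\sum_iC^i(a)z^i$$
is a bijection from $\operatorname{Neg}R(a)\times K(a)$ onto $X(a)$. Let $B(a)$ vanish on $(\operatorname{Neg}R(a))^\perp$, and take $A=0$ and $S=0$.

Let $\mathcal U^-$ be the space of controls with $u(a)\in\operatorname{Neg}R(a)$ at every node. Suppose $u\in\mathcal U^-$ and $\mathcal Ou=0$. Induction from the leaves gives $y(a)\in X(a)$. Induction from the root, where $y_0=0$, then gives $u=0$.

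So $\mathcal O$ is injective on the finite-dimensional space $\mathcal U^-$, and it vanishes on $(\mathcal U^-)^\perp$. With $G_0=Q_k=\kappa I$ and $\kappa$ large, we get $\mathcal A=R+\kappa\mathcal O^*\mathcal O\ge0$. $\square$

## 6. Numerical Examples

In all three examples $n=m=d=1$, and $S_k$, $q_k$, $\eta_k$, $\rho_k$ vanish.

**Example 1 (a negative control weight).** Let $N=2$, $A_k=0$, $C_k=1$, $G_0=Q_k=2$, $(B_0,B_1)=(0,1)$ and $(R_0,R_1)=(1,-1)$. Then
$$[[\mathcal Au,u]]=u_0^2+2(\mathbb Eu_1)^2+2(\mathbb E[u_1\omega_0])^2-\mathbb Eu_1^2 .$$
For Rademacher noise this equals $\|u\|^2$. For Gaussian noise it equals $-2$ at $u=(0,\omega_0^2-1)$, so the value is $-\infty$ for every $\xi$.

**Example 2 (the noise matters even when $R_k>0$).** Let $N=3$, $A_k=2$, $B_k=C_k=R_k=1$, $(Q_0,Q_1,Q_2)=(5,-2,0)$ and $G_0=10$. The recursions of Section 4 give:

| $k$ | $\Theta_k$ | $\Sigma_k$ | $\chi(\Sigma_{k+1},Q_k)$ | $\iota_k$ |
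|---|---|---|---|---|
| 2 | $1$ | $1$ | $0$ | $0$ |
| 1 | $-1$ | $-2$ | $1$ | $1$ |
| 0 | $-9$ | $-1/9$ | $-1$ | $1$ |

Also $\chi(\Sigma_0,G_0)=-1$ and $1+\Sigma_0G_0\ne0$. By Theorem 5, $\operatorname{ind}\mathcal A=w_1$. The problem is uniformly convex if $\omega_0$ takes two values, and has value $-\infty$ otherwise.

**Example 3 (the missing Riccati term).** Let $N=3$, $A_k=B_k=C_k=Q_k=R_k=1$, $G_0=0$ and $\xi=1$, so that (1) holds. The equation of HMT gives $\Sigma_1=3/2$, and their value formula gives $4/5$. Equation (12) gives $\Sigma_1=5/2$, and the optimal control is
$$u_0=0,\qquad u_1=-\tfrac17,\qquad u_2=-\tfrac17(4+\omega_1).$$
For this control, $(\bar y_0,\bar y_1,\bar y_2)=(1/7,\,3/7,\,1)$. Direct substitution gives $\mathcal J=11/14<4/5$.

## 7. Conclusion

For deterministic coefficients, the positivity of the control weights in the model of HMT can be relaxed to condition (2) and no further. Outside the definite case, two moments of the noise no longer decide convexity, and the only additional information needed is the time $\tau$. Random coefficients allow more negative eigenvalues, up to the sharp bound (3). We have not determined how large the state weights must be to compensate for given negative control weights when the system matrices are subject to norm bounds.
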